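\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Input-to-State Stabilization of Switched Linear Systems by Fast Zooming of a Coarse Output Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a switched linear plant, a given mode-dependent linear controller, and a finite-level output quantizer with a bounded dead zone. Only the zoom of the quantizer can be adjusted, and switching has a positive average dwell time. We attach a number $\rho(q)$ to the quantizer. If the unquantized loop is uniformly exponentially stable under relative output errors of size $\rho(q)$, then, with fast enough sampling, a zoom rule and a decoder that never see the mode make the quantized loop input-to-state stable, with an arbitrarily small loss of decay rate. Componentwise monotone quantizers have $\rho(q)=0$, even with three levels per output. For them, quantization imposes no further condition on observability, range, or dwell time. The gains are of order $r(1+|\log r|)^{\delta}$, with $\delta$ proportional to the sampling period. For periodically sampled links without mode information, the threshold $\rho(q)$ cannot be lowered in general, and the order of $\delta$ is optimal if the plant can remain in an exponentially unstable mode.
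\end{abstract}

\section{Introduction}
A sensor with finitely many output values can resolve signals of very different sizes only if its scale changes over time. This is the idea of zooming, developed in \cite{BL,Lib03}; see \cite{Nair} for the wider theory of control under data-rate constraints. Switching makes the scale harder to choose, because the output may jump and may reveal little about the state for long periods.

Wakaiki and Yamamoto \cite{WY} extended the output feedback scheme of \cite{Lib03} to switched linear systems with state jumps. Their main theorem gives global asymptotic stability in the absence of disturbances. It requires observable modes, a large ratio of quantizer range to quantization error, and an average dwell time \cite{HM} above a bound that depends on the quantizer. The quantizer must be told of each switch, and the loop is left open until the state has been located.

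Sampled schemes were developed for state feedback in \cite{Lib14} and for output feedback in \cite{WY14,WY17}. Unknown disturbances were treated in \cite{YL}, where state feedback yields practical input-to-state stability. All of these works need sufficiently slow switching. Berger and Jungers \cite{BJ20} showed that a positive average dwell time compatible with stability of the unquantized loop is enough, and in \cite{BJ21} they found the minimal data rate when the mode is known. Their coders read the full state and the mode, and there are no disturbances.

For a single mode, input-to-state stability (ISS) was obtained by zooming in \cite{LN}. With a movable quantizer center, it was obtained in \cite{SL}, where three regions per output suffice, and recently in \cite{ZY}. Linear gains are impossible for unstable plants at a finite data rate \cite{Martins,Colonius}.

Here we keep the plant, the controller, and the fixed-center quantizer of \cite{WY}, and we ask how robust the unquantized loop has to be. The answer is a number $\rho(q)$, the relative error that remains after an output has been viewed at every zoom. Under a positive average dwell time and fast sampling, we prove the following.
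\begin{enumerate}
\item If the loop tolerates relative output errors of size $\rho(q)$, then a zoom rule and a decoder make it ISS with respect to disturbances and sensor noise. Neither of them uses the mode. No smaller tolerance suffices for all loops.
\item Componentwise monotone quantizers have $\rho(q)=0$, so uniform exponential stability without quantization is enough. For a scalar output and a uniform quantizer, the decoder can be omitted. For general quantizers, the hypotheses of \cite{WY} imply ours.
\item The gains are linear up to the factor $(1+|\log r|)^{\delta}$, where $\delta$ is proportional to the sampling period. For a decoded link, this order is optimal when the plant can remain in an exponentially unstable mode. To our knowledge, this is new even for one mode.
\end{enumerate}
We do not try to minimize the data rate, and the controller still knows the mode, as in \cite{WY}.

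The main obstacle is that a zero symbol is ambiguous: the state may be small, or it may be hidden from the output. Our rule therefore takes only nonzero symbols as evidence about the size of the state, and it searches for the scale of the output while the controller runs. Several ingredients have earlier sources. Treating quantization as a sector-bounded error follows \cite{FX}, and making intervals with switches rare by fast sampling follows \cite{BJ20}. The search combines multiplicative step adaptation \cite{Jayant} with the idea of unbounded search \cite{BY}. The need to modify the zoom-out rule in sampled ISS schemes was observed in \cite{LN}.

Section II describes the loop and states the results. Section III constructs the zoom rule and proves the main theorem. Section IV derives the explicit criteria, and Section V proves sharpness. An example and conclusions follow in Sections VI and VII.

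{\em Notation:~}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and $\#$ for cardinality. Logarithms are natural, $r^+:=\max\{r,0\}$, and $\log^+r:=\log\max\{r,1\}$. For $\delta\ge0$, put
\[
g_\delta(r):=r(1+|\log r|)^{\delta}\quad(r>0),\qquad g_\delta(0):=0 .
\]
Then $g_\delta(rs)\le g_\delta(r)g_\delta(s)$, and $g_\delta$ is of class $\mathcal K_\infty$ when $\delta\le1$.

\section{Stabilization of switched systems through a coarse quantizer}

\subsection{Switched linear systems}
A switching signal is a right-continuous map $\sigma$ from $[0,\infty)$ to a finite set $\mathcal P$ that has a finite number $N_\sigma(t,s)$ of discontinuities in each interval $(s,t]$. The plant is
\begin{equation}\label{eq:plant}
\dot x=A_\sigma x+B_\sigma u+d,\qquad y=C_\sigma x+w\in\mathbb R^{\sf p},
\end{equation}
with $x(t)=R_{\sigma(t),\sigma(t^-)}x(t^-)$ at switching times. The disturbance $d$ and the noise $w$ are measurable, locally bounded, and unknown. We set
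\[
W(t):=\sup_{0\le s\le t}\bigl(|d(s)|+|w(s)|\bigr).
\]
The signal $\sigma$ ranges over a given class $\mathcal S$.

\begin{assumption}\label{ass:adt}
There are $\tau_a>0$ and $N_0\ge1$ such that
\[
N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(\sigma\in\mathcal S,\ t>s\ge0).
\]
\end{assumption}

The number $\tau_a$ may be arbitrarily small.

\subsection{Quantizer}
A quantizer is a map $q$ from $\mathbb R^{\sf p}$ onto a finite set $\mathcal Q\subset\mathbb R^{\sf p}$. We require a bounded dead zone.

\begin{assumption}\label{ass:q}
There are $0<\Delta_0\le M$ such that $q(y)=0$ for $|y|\le\Delta_0$ and $q(y)\ne0$ for $|y|>M$.
\end{assumption}

The quantizers in \cite{WY} satisfy this assumption and, for some $\Delta\in(0,M)$, the further conditions
\begin{equation}\label{eq:MD}
|y|\le M\ \Rightarrow\ |q(y)-y|\le\Delta,\qquad
|y|>M\ \Rightarrow\ |q(y)|>M-\Delta .
\end{equation}

Let $\bar q(y)$ be the set of $b\in\mathcal Q$ such that $y$ lies in the closure of $q^{-1}(b)$. These are the values that arbitrarily small noise can produce at $y$. We have $\bar q(y')\subset\bar q(y)$ for all $y'$ near $y$. Also,
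\begin{equation}\label{eq:gamma}
|b|\le\gamma|y|\quad(b\in\bar q(y)),\qquad\text{where }\gamma:=\max_{b\in\mathcal Q}|b|/\Delta_0 .
\end{equation}

\begin{definition}\label{def:res}
A nonempty set $Y\subset\mathbb R^{\sf p}$ is {\em confusable} if $\bigcap_{y\in Y}\bar q(y/\mu)\neq\emptyset$ for every $\mu>0$. The {\em resolution} $\rho(q)$ is the infimum of the $\rho\ge0$ such that each confusable $Y$ admits $v\in\mathbb R^{\sf p}$ with
\[
|v-y|\le\rho|y|\qquad(y\in Y).
\]
The {\em direct resolution} $\rho_d(q)$ is the infimum of the $\rho\ge0$ such that each confusable $Y$ admits $\nu>0$ with
\[
|\nu b-y|\le\rho|y|\qquad(y\in Y,\ b\in\bar q(y/\nu)).
\]
\end{definition}

If $Y$ is confusable, $y_0\in Y$, and $|y_0|<\Delta_0\mu$, then the common value at zoom $\mu$ is $0$, so $|y|\le M\mu$ on $Y$. Thus confusable sets are bounded, and $\{0\}$ is the only one that contains the origin. Taking $\nu$ large gives $\rho_d(q)\le1$. Taking $v=\nu b$ with a common value $b$ gives $\rho(q)\le\rho_d(q)$.

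A {\em zoom rule} with period $h>0$ sets $\mu(t)=\mu_j>0$ on $[jh,(j+1)h)$, where $\mu_j$ is a function of the earlier symbols
\[
q_i:=q\bigl(y(ih)/\mu_i\bigr)\qquad(0\le i<j).
\]
The signal $v$ received by the controller is formed in one of two ways.
\begin{itemize}
\item {\em Decoded link.} On $[jh,(j+1)h)$, a decoder produces a bounded measurable function $v$ determined by $q_0,\dots,q_j$. This link has a finite data rate.
\item {\em Direct link.} As in \cite{WY}, $v=\mu q(y/\mu)$. To allow for sliding motions, we admit every measurable $v$ with $v\in\mu\conv\bar q(y/\mu)$ almost everywhere. This includes Filippov solutions, and our estimates hold for all such solutions.
\end{itemize}
Neither the zoom rule nor the decoder has access to $\sigma$.

\subsection{Controller}
The given controller is
\[
\dot\xi=A^c_\sigma\xi+B^c_\sigma v,\qquad u=C^c_\sigma\xi+D^c_\sigma v,
\]
with $\xi(t)=R^c_{\sigma(t),\sigma(t^-)}\xi(t^-)$ at switching times. Static controllers are allowed. With $z:=(x,\xi)$ and $H_p:=[C_p\ \ 0]$, the loop takes the form
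\begin{equation}\label{eq:loop}
\dot z=F_\sigma z+G_\sigma(v-H_\sigma z)+(d,0),\qquad y=H_\sigma z+w,
\end{equation}
with jumps $z(t)=J_{\sigma(t),\sigma(t^-)}z(t^-)$. Here $F_p$ is the closed-loop matrix without quantization.

\begin{definition}
The loop has {\em margin} $\rho\ge0$ with rate $\lambda_0>0$ if there is $c_0\ge1$ with the following property. For all $\sigma\in\mathcal S$ and all measurable $E$ with $\|E(t)\|\le\rho$, the transition matrix of $\dot z=(F_\sigma+G_\sigma EH_\sigma)z$, jumps included, satisfies
\begin{equation}\label{eq:margin}
\|\Phi_{\sigma,E}(t,s)\|\le c_0e^{-\lambda_0(t-s)}\qquad(t\ge s\ge0).
\end{equation}
\end{definition}

Margin $0$ is uniform exponential stability of the unquantized loop. Margins and rates do not depend on the linear coordinates chosen for $z$.

The controller of \cite{WY} is the special case
\begin{equation}\label{eq:obs}
\dot\xi=(A_\sigma+L_\sigma C_\sigma)\xi+B_\sigma u-L_\sigma v,\qquad u=K_\sigma\xi,\qquad R^c=R,
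\end{equation}
with Hurwitz matrices $A_p+B_pK_p$ and $A_p+L_pC_p$. To compare results, we recall its constants. In the coordinates $(x,x-\xi)$ we have $G_p=[0\ \ L_p^\top]^\top$. Take positive definite $P_p,Q_p$ and $c\ge1$ with
\[
F_p^\top P_p+P_pF_p=-Q_p,\qquad J_{p',p}^\top P_{p'}J_{p',p}\preceq cP_p\quad(p'\ne p).
\]
Let $\overline\lambda_P$ and $\underline\lambda_P$ be the extreme eigenvalues over all $P_p$, and let $\underline\lambda_Q$ be the least eigenvalue over all $Q_p$. Put $C_{\max}:=\max_p\|C_p\|$ and
\[
\chi:=\sqrt{\overline\lambda_P/\underline\lambda_P},\qquad
\Theta:=\frac{2\max_p\|P_pG_p\|}{\underline\lambda_Q},\qquad
\Omega_0:=\frac{\chi\Theta\Delta C_{\max}}{M}.
\]

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:adt} and \ref{ass:q} hold. Suppose that the loop has margin $\rho(q)$ with rate $\lambda_0$, and let $0<\lambda<\lambda_0$. Then there are $h_0,c_*>0$ with $c_*h_0\le1$ such that, for every $h\in(0,h_0]$, there exist a zoom rule with period $h$, a decoder, and a constant $C$ for which
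\begin{equation}\label{eq:ISS}
|z(t)|\le Ce^{-\lambda t}g_\delta(|z(0)|)+Cg_\delta(W(t)),\qquad\delta:=c_*h,
\end{equation}
for all $t\ge0$, $\sigma\in\mathcal S$, $z(0)$, $d$, and $w$.

If the loop has margin $\rho_d(q)$ with rate $\lambda_0$, the same conclusion holds for the direct link.
\end{theorem}

With $d=0$ and $w=0$, estimate \eqref{eq:ISS} gives both conclusions of \cite[Theorem 2.4]{WY}, namely convergence and Lyapunov stability. The following criteria make the hypothesis explicit.

\begin{corollary}\label{cor}
Let Assumptions \ref{ass:adt} and \ref{ass:q} hold.

(a) Suppose that $q$ acts on each coordinate by a nondecreasing scalar map, and that the unquantized loop is uniformly exponentially stable on $\mathcal S$ with rate $\lambda_0$. Then the conclusion of Theorem \ref{thm:main} holds for the decoded link.

(b) If, in addition, ${\sf p}=1$ and $q(b)=b$ for the largest and the smallest $b\in\mathcal Q$, then it also holds for the direct link.

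(c) Consider the controller \eqref{eq:obs} and any quantizer satisfying \eqref{eq:MD}. If
\begin{equation}\label{eq:explicit}
M>2\Delta,\qquad\Omega_0<1,\qquad
\tau_a>\frac{\overline\lambda_P\log c}{\underline\lambda_Q(1-\Omega_0)},
\end{equation}
then the conclusion holds for the decoded link with some $\lambda_0>0$. If also $M\ge4\Delta$, it holds for the direct link.
\end{corollary}

The first two inequalities in \eqref{eq:explicit} are the range condition of \cite{WY}. The third is implied by the dwell-time condition there; see Remark \ref{rem:compare}. Hence every system covered by \cite{WY} is covered by part (c), with a decoder if $M<4\Delta$. Observability is not needed in any part.

The next theorem shows that the threshold and the gains in Theorem \ref{thm:main} are sharp for decoded links.

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{ass:q} hold, and consider decoded links.

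(a) Let $0\le\rho<\rho(q)$ and $\tau>0$. There is a loop that has margin $\rho$ on the class of all switching signals and has the following property. For every zoom rule, of any period, and every decoder, some solution is unbounded although $d=0$, $w$ is arbitrarily small, and switches are at least $\tau$ apart.

(b) Let $\sigma\equiv p$, where $A_p$ has an eigenvalue with real part $\omega>0$. Suppose that a zoom rule with period $h$ and a decoder achieve \eqref{eq:ISS} for this $\sigma$, with some $C$ and some $\lambda,\delta\ge0$. Then
\[
\delta\ge\frac{\omega h}{\log\#\mathcal Q}.
\]
This remains true if \eqref{eq:ISS} is required only for $W\equiv0$, or only for $z(0)=0$.
\end{theorem}

\section{The proof of input-to-state stability}
We treat both links together. Put $\rho:=\rho(q)$ for the decoded link and $\rho:=\rho_d(q)$ for the direct link, so that $\rho\le1$. Fix $\varepsilon\in(0,1/2]$, whose value is chosen at the end.

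\subsection{Measuring an output of known scale}
For the decoded link, let $\mathcal O$ be the family of sets
\[
O_v:=\{y:|v-y|<\rho|y|+\varepsilon\}\qquad(|v|\le3).
\]
For the direct link, let it be the family of sets
\[
O_\nu:=\{y:|\nu b-y|<\rho|y|+\varepsilon\text{ for all }b\in\bar q(y/\nu)\}\qquad(\nu>0).
\]
All these sets are open. Definition \ref{def:res}, applied with $\rho+\varepsilon/2$, shows that every confusable subset of the closed unit ball lies in a member of $\mathcal O$. The next lemma shows that finitely many zoom values suffice to find such a member.

\begin{lemma}\label{lem:test}
There are $\nu_1,\dots,\nu_n>0$, $\eta\in(0,1/2]$, and sets $O(\mathbf b)\in\mathcal O$ indexed by $\mathbf b=(b_1,\dots,b_n)\in\mathcal Q^n$ with the following property. If
\[
|\bar y|\le1,\qquad|y_i-\bar y|\le\eta,\qquad b_i=q(y_i/\nu_i)\qquad(i=1,\dots,n),
\]
then $O(\mathbf b)$ contains every $y$ with $|y-\bar y|\le\eta$.
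\end{lemma}

\begin{IEEEproof}
Take a sequence $(\nu_i)$ that is dense in $(0,\infty)$. For a word $\mathbf b$ of length $n$, define the compact set
\[
Y_{\mathbf b}:=\bigl\{y:|y|\le1,\ \dist\bigl(y,\nu_iq^{-1}(b_i)\bigr)\le1/n\text{ for }i\le n\bigr\}.
\]
Call $\mathbf b$ unresolved if no member of $\mathcal O$ contains $Y_{\mathbf b}$. Extending a word shrinks its set, so prefixes of unresolved words are unresolved.

Suppose that there are unresolved words of every length. By K\"onig's lemma, some infinite word $(b_i)$ has only unresolved prefixes. Their sets are nonempty and nested, so they have a nonempty intersection $Y$. For each $i$, the set $Y/\nu_i$ lies in the closure of $q^{-1}(b_i)$. Given $\mu>0$, choose a subsequence along which $\nu_i\to\mu$ and $b_i$ equals a fixed $b$. Then $Y/\mu$ lies in the closure of $q^{-1}(b)$. Hence $Y$ is confusable and lies in some $O\in\mathcal O$. Since $O$ is open, it contains the set of a sufficiently long prefix, which is a contradiction.

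Thus, for some $n$, each $\mathbf b\in\mathcal Q^n$ has a set $O(\mathbf b)\supset Y_{\mathbf b}$. Choose $\eta\le\min\{1/n,1/2\}$ so small that the closed $\eta$-neighborhood of each $Y_{\mathbf b}$ lies in $O(\mathbf b)$. The hypotheses give $\bar y\in Y_{\mathbf b}$, and the claim follows.
\end{IEEEproof}

We write $v(\mathbf b)$ or $\nu(\mathbf b)$ for an index of $O(\mathbf b)$.

\subsection{Finding the scale}
Let $n_1:=\lceil(n+2)/\varepsilon\rceil$ and $T:=n_1h$. {\em Frame} $k$ is the interval $[kT,(k+1)T)$. The zoom rule stores a logarithmic scale $a_k\in[-\infty,\infty)$ and two steps $\alpha_k,\beta_k>0$. Initially $a_0=-\infty$ and $\alpha_0=\beta_0=1$. Put $\psi:=\arctan$, with $\psi(-\infty)=-\pi/2$.

A {\em probe with step $s>0$} uses one sample. If $\psi(a_k)+s<\pi/2$, its {\em level} is $\ell:=\tan(\psi(a_k)+s)$. The sample is then taken with $\mu=e^\ell$, and the probe {\em succeeds} if the symbol is nonzero. If $\psi(a_k)+s\ge\pi/2$, the probe has no level; we set $\mu=1$ and count it as a failure.

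With $r_k:=2Me^{a_k+1}$, frame $k$ proceeds as follows.
\begin{enumerate}
\item The first sample is a probe with step $\alpha_k$, and the second is a probe with step $\beta_k$.
\item The next $n$ samples use $\mu=r_k\nu_1,\dots,r_k\nu_n$ and produce a word $\mathbf b$.
\item For the rest of the frame, the direct link uses $\mu=r_k\nu(\mathbf b)$. The decoded link uses $\mu=1$ and $v=r_kv(\mathbf b)$ there, and it uses $v=0$ during the first $n+2$ sampling intervals.
\end{enumerate}
If $r_k=0$, the zoom values in 2) and 3) are replaced by $1$.

Let $s_k$ be the largest step of a successful probe in frame $k$, with $s_k:=0$ if both probes fail. Put $\hat a_k:=\psi^{-1}(\psi(a_k)+s_k)$. The update is
\begin{equation}\label{eq:update}
\begin{aligned}
a_{k+1}&=\hat a_k-\lambda_0T,\qquad
\alpha_{k+1}=\max\{e^{-\varepsilon}\alpha_k,\,2s_k\},\\
\beta_{k+1}&=\begin{cases}1&\text{if the second probe succeeds},\\ e^{-\varepsilon}\beta_k&\text{otherwise}.\end{cases}
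\end{aligned}
\end{equation}
Note that $\alpha_k\le2\pi$ and $\beta_k\le1$ for all $k$. The second probe restores $\alpha_k$ after a long run of zero symbols. For this reason, the bound in the next lemma does not depend on what happened before frame $k_0$.

\begin{lemma}\label{lem:search}
For each $\Lambda\ge0$ there is $C_s>0$, depending only on $\varepsilon$ and $\Lambda$, with the following property. Let $\mathcal I=\{k_0,\dots,k_1\}$ and $N:=\#\mathcal I$. Let real numbers $\ell_k$ satisfy
\[
\hat a_k\le\ell_k-1\quad(k\in\mathcal I),\qquad
X_k:=\ell_{k+1}-\ell_k+\lambda_0T\ge0\quad(k_0\le k<k_1).
\]
Let $\mathcal B\subset\mathcal I$. Suppose that for each $k\in\mathcal B$ there is a real number
\[
\ell_k'\ge\max\{a_k+1,\ \ell_k-\Lambda\}
\]
such that every probe of frame $k$ with level at most $\ell'_k$ succeeds. Then
\begin{equation}\label{eq:count}
\#\mathcal B\le3\varepsilon N+C_sZ,
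\end{equation}
where $X:=\sum_{k_0\le k<k_1}X_k$ and $Z:=3+2\log(1+|\ell_{k_0}|)+X+\lambda_0TN$.
\end{lemma}

\begin{IEEEproof}
Since $|(\log\psi')'|\le1$, we have
\begin{equation}\label{eq:psi}
e^{-|t|}\psi'(\ell)\le\psi'(\ell+t)\le e^{|t|}\psi'(\ell).
\end{equation}

{\em 1) The gap.} Put $D_k:=\psi(\ell_k)-\psi(a_k)$ and $\hat D_k:=D_k-s_k$. From $\hat a_k\le\ell_k-1$ and \eqref{eq:psi} we get $\hat D_k\ge e^{-1}\psi'(\ell_k)$. Since $|\ell_k-\ell_{k_0}|\le X+\lambda_0TN$, it follows that
\begin{equation}\label{eq:gap}
\pi e^{-Z}\le\hat D_k\le D_k<\pi .
\end{equation}

To pass from $\hat D_k$ to $D_{k+1}$, first raise $\ell_k$ by $X_k$, and then shift both endpoints by $-\lambda_0T$. By \eqref{eq:psi}, the derivative of $\log(\psi(\ell)-\psi(\hat a_k))$ lies in $[0,e]$ for $\ell\ge\hat a_k+1$. The shift changes the logarithm by at most $\lambda_0T$. Therefore
\[
\sum_{k_0\le k<k_1}\bigl|\log(D_{k+1}/\hat D_k)\bigr|\le eX+\lambda_0TN\le3Z .
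\]
Telescoping and \eqref{eq:gap} give $\sum_{k\in\mathcal I}\log(D_k/\hat D_k)\le4Z$. With $\upsilon_k:=|\log(D_{k+1}/D_k)|$, we conclude that
\begin{equation}\label{eq:var}
\sum_{k\in\mathcal I}\frac{s_k}{D_k}\le4Z,\qquad\sum_{k_0\le k<k_1}\upsilon_k\le7Z .
\end{equation}

Let $\kappa:=1/(1+e^{\Lambda+1})$. For $k\in\mathcal B$, \eqref{eq:psi} gives
\[
\psi(\ell_k')-\psi(a_k)\ge e^{-1}\psi'(\ell_k'),\qquad
\psi(\ell_k)-\psi(\ell_k')\le e^{\Lambda}\psi'(\ell_k').
\]
Hence $\psi(\ell_k')-\psi(a_k)\ge\kappa D_k$, and so
\begin{equation}\label{eq:success}
\text{in a frame }k\in\mathcal B,\text{ every probe with step at most }\kappa D_k\text{ succeeds.}
\end{equation}
Call frame $k$ {\em productive} if $s_k\ge\kappa D_k/4$. By \eqref{eq:var}, at most $16Z/\kappa$ frames of $\mathcal I$ are productive.

{\em 2) Frames in which $\alpha_k$ is large.} Let $U_k:=\log^+(2\alpha_k/(\kappa D_k))$. Then $U_{k_0}\le Z+\log(4/\kappa)$, and \eqref{eq:update} gives
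\[
U_{k+1}\le\max\Bigl\{(U_k-\varepsilon)^+,\ \log^+\frac{4s_k}{\kappa D_k}\Bigr\}+\upsilon_k .
\]
The second entry of the maximum is at most $\log(4/\kappa)$, and it vanishes in unproductive frames. If $\alpha_k>\kappa D_k$, then $U_k>\log2>\varepsilon$. Summing over $k$, we find that the number of unproductive frames $k<k_1$ with $\alpha_k>\kappa D_k$ is at most
\[
\varepsilon^{-1}\bigl(8Z+(1+16Z/\kappa)\log(4/\kappa)\bigr).
\]

{\em 3) The restart.} Let $k'-1$ be the frame in which the second probe succeeds for the second time within $\mathcal I$. If there is no such frame, put $k':=k_1+1$. For the second probe, the frames $k_0,\dots,k'-1$ consist of at most two successes and at most two runs of failures.

In the $i$th frame of such a run, $\beta_k\le e^{-\varepsilon(i-1)}$. If that frame belongs to $\mathcal B$, then $\beta_k>\kappa e^{-Z}$ by \eqref{eq:gap} and \eqref{eq:success}. Thus at most
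\[
4+2\varepsilon^{-1}\bigl(Z+\log(1/\kappa)\bigr)
\]
elements of $\mathcal B$ precede $k'$. If $k'\le k_1$, then $\beta$ was reset to $1$ by the first success, and hence
\[
\alpha_{k'}\ge2\beta_{k'-1}\ge2e^{-\varepsilon N}.
\]

{\em 4) Frames in which $\alpha_k$ is small.} Suppose that $k'\le k_1$, and let $U_k':=\log^+(\kappa D_k/\alpha_k)$. Since $\kappa\pi<2$, step 3 gives $U'_{k'}\le\varepsilon N$. In every frame, $U'_{k+1}\le U'_k+\varepsilon+\upsilon_k$.

Let $k\in\mathcal B$ be unproductive with $\alpha_k\le\kappa D_k$. The first probe succeeds by \eqref{eq:success}, so $\alpha_k\le s_k<\kappa D_k/4$ and $\alpha_{k+1}\ge2\alpha_k$. Hence $U'_{k+1}\le U'_k-\log2+\upsilon_k$. The number of such frames with $k'\le k<k_1$ is therefore at most
\[
\frac{2\varepsilon N+7Z}{\log2}\le3\varepsilon N+11Z .
\]

Every element of $\mathcal B$ other than $k_1$ has been counted in one of the four steps. Since $Z\ge3$, the sum of these bounds has the form \eqref{eq:count}.
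\end{IEEEproof}

\subsection{Estimating the closed-loop state}
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By causality, we may set $d$ and $w$ to zero after the time at which $z$ is to be estimated. It thus suffices to prove \eqref{eq:ISS} with $W:=\sup_tW(t)<\infty$.

Put $\bar G:=\max_p\|G_p\|$ and $\bar H:=\max_p\|H_p\|$. The positive constants $c_1,\dots,c_5$ below depend only on $q$, the loop matrices, and $c_0$. In particular, they do not depend on $\varepsilon$ or $h$. The phrase ``for small $T$'' refers to a bound that may depend on $\varepsilon$ but not on the solution. We always take $T\le\varepsilon$ and $e^{\lambda_0T}\le2$.

{\em 1) Bounds valid in every frame.} Define the envelope
\[
m_{-1}:=0,\qquad m_k:=\max\Bigl\{e^{-\lambda_0T}m_{k-1},\ \sup_{kT\le t<(k+1)T}|z(t)|\Bigr\}.
\]
A successful probe of level $\ell$ in frame $k$ implies $\Delta_0e^\ell<\bar Hm_k+W$. By \eqref{eq:update} and induction,
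\begin{equation}\label{eq:anchor}
\Delta_0e^{a_k}\le\Delta_0e^{\hat a_k}\le\bar Hm_k+W .
\end{equation}
The decoded link has $|v|\le3r_k$, and the direct link has $|v|\le\gamma|y|$ by \eqref{eq:gamma}. In both cases,
\begin{equation}\label{eq:crude}
|v-H_\sigma z|+|\dot z|\le c_1(m_k+W)\qquad\text{a.e.\ in frame }k.
\end{equation}
Variation of constants and \eqref{eq:margin} with $E=0$ now give, in frame $k$,
\[
|z(t)|\le c_0|z(kT)|+c_0T(\bar Gc_1+1)(m_k+W).
\]
For $k\ge1$, we have $|z(kT)|\le\max\{1,\max_{p',p}\|J_{p',p}\|\}\,m_{k-1}$. For small $T$, the term containing $m_k$ can be absorbed, and we obtain
\begin{equation}\label{eq:onestep}
m_0\le c_2(|z(0)|+W),\qquad m_k\le c_2(m_{k-1}+W)\quad(k\ge1).
\end{equation}

{\em 2) The error in active frames.} Call frame $k$ {\em active} if $W<Tm_k$. For such a frame, put
\[
\ell_k:=\log(c_3m_k),\qquad c_3:=e(\bar H+1)/\Delta_0 .
\]
By \eqref{eq:anchor}, $\hat a_k\le\ell_k-1$ and $r_k\le2Mc_3m_k$.

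Let $\bar y_k:=H_{\sigma(kT)}z(kT)$. If an active frame has no switch in its interior, then \eqref{eq:crude} shows that, for small $T$,
\begin{equation}\label{eq:slow}
|y(t)-\bar y_k|\le(2\bar Hc_1+1)Tm_k\le\eta\varepsilon m_k
\end{equation}
throughout the frame. We call such a frame {\em regular} if $|\bar y_k|\le\max\{r_k,\varepsilon m_k\}$, and {\em lost} otherwise. Set $\iota_k:=0$ for regular frames and $\iota_k:=1$ for all other active frames.

Let $f:=(|v-H_\sigma z|-\rho|H_\sigma z|)^+$. We claim that every active frame satisfies
\begin{equation}\label{eq:Sk}
S_k:=\int_{kT}^{(k+1)T}(\bar Gf+|d|)\,dt\le c_4T(\varepsilon+\iota_k)m_k .
\end{equation}
We have $|d|\le W\le\varepsilon m_k$, and $f\le2c_1m_k$ by \eqref{eq:crude}. This settles the case $\iota_k=1$. It also covers the first $n+2$ sampling intervals of a regular frame, whose total length is at most $\varepsilon T$. For the rest of a regular frame there are two cases.

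If $r_k\ge\varepsilon m_k$, then $|\bar y_k|\le r_k$. By \eqref{eq:slow}, Lemma \ref{lem:test} applies with $\bar y=\bar y_k/r_k$ and gives $y(t)/r_k\in O(\mathbf b)$. Thus $|v-y|\le\rho|y|+\varepsilon r_k$; for the direct link, this uses the convexity of balls. Hence
\[
f\le2W+\varepsilon r_k\le(2+2Mc_3)\varepsilon m_k .
\]

If $r_k<\varepsilon m_k$, then $|\bar y_k|\le\varepsilon m_k$. It follows that $|y|\le2\varepsilon m_k$, $|H_\sigma z|\le3\varepsilon m_k$, and $|v|\le\max\{3,2\gamma\}\varepsilon m_k$. This proves \eqref{eq:Sk}.

{\em 3) A run of active frames.} Let all frames in $\mathcal I=\{k_0,\dots,k_1\}$ be active, and put $N:=\#\mathcal I$. Projecting $v-H_\sigma z$ onto the ball of radius $\rho|H_\sigma z|$ about the origin, we can write
\[
v-H_\sigma z=EH_\sigma z+\tilde f,\qquad\|E\|\le\rho,\qquad|\tilde f|=f,
\]
where $E$ is measurable and has rank at most one. By \eqref{eq:margin}, for $t$ in a frame $k\in\mathcal I$,
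\[
|z(t)|\le c_0e^{-\lambda_0(k-k_0)T}m_{k_0}+2c_0\sum_{j=k_0}^ke^{-\lambda_0(k-j)T}S_j .
\]
Put $\tilde m_k:=e^{\lambda_0(k-k_0)T}m_k$ and $\theta_j:=2c_0c_4T(\varepsilon+\iota_j)$. The definition of the envelope, \eqref{eq:Sk}, and induction on $k$ give
\[
\tilde m_k\le c_0m_{k_0}+\sum_{j=k_0}^k\theta_j\tilde m_j .
\]
For small $T$, we have $\theta_j\le1/2$, so $\tilde m_k\le2c_0m_{k_0}+2\sum_{k_0\le j<k}\theta_j\tilde m_j$. With $c_5:=4c_0c_4$, the discrete Gronwall inequality yields
\begin{equation}\label{eq:X}
X:=\log\frac{\tilde m_{k_1}}{m_{k_0}}\le\log(2c_0)+c_5T\Bigl(\varepsilon N+\sum_{k\in\mathcal I}\iota_k\Bigr).
\end{equation}

The numbers $\ell_k$ satisfy the hypotheses of Lemma \ref{lem:search}, with this same $X$. Let $\mathcal B$ be the set of lost frames in $\mathcal I$, and put $\ell_k':=\log(|\bar y_k|/(2M))$ for $k\in\mathcal B$. By \eqref{eq:slow},
\[
|y(t)|>|\bar y_k|/2=Me^{\ell_k'}
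\]
throughout a lost frame, so every probe of level at most $\ell_k'$ succeeds. The inequality $|\bar y_k|>r_k$ gives $\ell_k'>a_k+1$. The inequality $|\bar y_k|>\varepsilon m_k$ gives $\ell_k'>\ell_k-\Lambda$, where $\Lambda:=\log(2Mc_3/\varepsilon)>0$. Lemma \ref{lem:search} and Assumption \ref{ass:adt} now show that
\begin{equation}\label{eq:iota}
\sum_{k\in\mathcal I}\iota_k\le N_0+\frac{NT}{\tau_a}+3\varepsilon N
+C_s\bigl(3+2\log(1+|\ell_{k_0}|)+X+\lambda_0TN\bigr).
\end{equation}

{\em 4) Choice of parameters.} Take
\[
\varepsilon:=\min\Bigl\{\frac12,\ \frac{\lambda_0-\lambda}{16c_5}\Bigr\}.
\]
This fixes $n$, $\eta$, $n_1$, and $C_s$. Put $c_*:=4c_5C_sn_1$. Choose $h_0$ so that, for $h\le h_0$, all the smallness conditions above hold and
\[
\delta=4c_5C_sT\le1,\qquad c_5T\Bigl(\frac1{\tau_a}+C_s\lambda_0\Bigr)\le\frac{\lambda_0-\lambda}4 .
\]
Insert \eqref{eq:iota} into \eqref{eq:X}. Since $X\ge0$ and its coefficient on the right is at most $1/2$, we get
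\[
X\le C'+(\lambda_0-\lambda)TN+\delta\log(1+|\ell_{k_0}|),
\]
where $C':=2\log(2c_0)+2c_5T(N_0+3C_s)$. Hence there is $C''$, independent of the solution and of $\mathcal I$, such that
\begin{equation}\label{eq:run}
m_{k_1}\le C''e^{-\lambda(k_1-k_0)T}g_\delta(m_{k_0}).
\end{equation}

{\em 5) Conclusion.} Let $t$ lie in frame $k_1$. If this frame is not active, then $|z(t)|\le W/T\le g_\delta(W)/T$. Otherwise, let $k_0,\dots,k_1$ be the longest run of active frames ending at $k_1$. By \eqref{eq:onestep},
\[
m_{k_0}\le\begin{cases}2c_2\max\{|z(0)|,W\}&\text{if }k_0=0,\\ c_2(1+1/T)W&\text{if }k_0>0.\end{cases}
\]
Since $g_\delta$ is increasing and submultiplicative, and $k_1T>t-T$, estimate \eqref{eq:run} gives \eqref{eq:ISS}.
\end{IEEEproof}

\begin{remark}
(a) The absence of switches in a frame was used only in \eqref{eq:slow}. Thus Assumption \ref{ass:adt} need only count the switches at which $J\ne I$ or the output matrix changes. If there are no jumps and $C_p$ does not depend on $p$, Theorem \ref{thm:main} holds without that assumption.

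(b) For decoded links, the assumption cannot be dropped in general. Take the scalar modes $\dot x=x-2v$, $y=x$, and $\dot x=-x$, $y=0$. Without quantization, both give $\dot x=-x$. If the second mode is active only on very short intervals containing the sampling times, then all symbols are zero. So $v$ does not depend on $x(0)$, and the difference of two distinct solutions is unbounded.
\end{remark}

\section{The proof of the explicit criteria}
We first estimate the resolutions, and then the margin of the observer-based loop.

\begin{lemma}\label{lem:res}
Let Assumption \ref{ass:q} hold. A quantizer as in Corollary \ref{cor}(a) has $\rho(q)=0$, and a quantizer as in Corollary \ref{cor}(b) has $\rho_d(q)=0$. If \eqref{eq:MD} holds with $M>2\Delta$, then
\[
\rho(q)\le\frac{\Delta}{M-\Delta},\qquad\rho_d(q)\le\frac{\Delta}{M-2\Delta}.
\]
\end{lemma}

\begin{IEEEproof}
Let $q$ be componentwise nondecreasing, and let $y\ne y'$. We may assume that $y_i<y_i'$ for some $i$. The zero set of the $i$th scalar map is a bounded interval with $0$ in its interior. Let $\zeta$ be its right endpoint. If $y_i'>0$, choose $\mu$ with $y_i^+<\zeta\mu<y_i'$. The $i$th component of $q$ is positive near $y'/\mu$ and nonpositive near $y/\mu$, so $\{y,y'\}$ is not confusable. If $y_i'\le0$, then $y_i<0$, and the same argument works at the left endpoint. Thus confusable sets are singletons, and $\rho(q)=0$.

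In case (b), let $b>0$ be the largest value of $q$. Then $q=b$ on $[b,\infty)$. For $y>0$ and $\nu<y/b$, we have $\bar q(y/\nu)=\{b\}$, and $\nu b\to y$ as $\nu\uparrow y/b$. Negative $y$ are treated in the same way, and $\bar q(0)=\{0\}$. Hence $\rho_d(q)=0$.

Finally, assume \eqref{eq:MD} with $M>2\Delta$. Let $Y\ne\{0\}$ be confusable, put $r:=\sup_{y\in Y}|y|$, and take $\mu$ slightly larger than $r/M$. Then $|\mu b-y|\le\Delta\mu$ for all $y\in Y$ and $b\in\bar q(y/\mu)$. A common value $b$ gives a point $y_c:=\mu b$ within $\Delta\mu$ of all of $Y$. Therefore
\[
|y_c|\ge r-\Delta\mu,\qquad|y|\ge r-2\Delta\mu\quad(y\in Y).
\]
Letting $\mu\downarrow r/M$ proves the bound on $\rho_d(q)$. For the other bound, put $s:=\Delta\mu/|y_c|<1$ and $v:=(1-s^2)y_c$. On $Y$,
\[
|v-y|^2-s^2|y|^2=(1-s^2)\bigl(|y-y_c|^2-s^2|y_c|^2\bigr)\le0 .
\]
Since $s\le\Delta\mu/(r-\Delta\mu)$, letting $\mu\downarrow r/M$ completes the proof.
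\end{IEEEproof}

\begin{lemma}\label{lem:lyap}
Let Assumption \ref{ass:adt} and the last two inequalities in \eqref{eq:explicit} hold. Then the loop with controller \eqref{eq:obs} has margin $2\Delta/M$ with some positive rate.
\end{lemma}

\begin{IEEEproof}
Use the coordinates $z=(x,x-\xi)$, and drop the mode index. Note that $HG=0$. For a given $z$, choose unit vectors $u_1,u_2$ such that
\[
|G^\top Pz|\,|Hz|=(z^\top Pl)(z^\top l'),\qquad l:=Gu_1,\quad l':=H^\top u_2 .
\]
Then $l\perp l'$. From $(P-\underline\lambda_PI)(\overline\lambda_PI-P)\succeq0$ we obtain the Kantorovich inequality
\[
l^\top Pl\ge\frac{|Pl|^2+\underline\lambda_P\overline\lambda_P|l|^2}{\underline\lambda_P+\overline\lambda_P}
\ge\frac{2\chi}{1+\chi^2}|l|\,|Pl| .
\]
So the component of $Pl$ orthogonal to $l$ has length at most $\frac{\chi^2-1}{\chi^2+1}|Pl|$. It follows that
\[
(z^\top Pl)(z^\top l')\le\frac{|Pl|\,|l'|+|l'^\top Pl|}2|z|^2
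\le\frac{\chi^2}{1+\chi^2}|Pl|\,|l'|\,|z|^2
\le\frac\chi2\|PG\|C_{\max}|z|^2 .
\]
If $\|E\|\le2\Delta/M$, then $V:=z^\top P_\sigma z$ therefore satisfies
\begin{equation}\label{eq:Vdot}
\dot V\le-\underline\lambda_Q(1-\Omega_0)|z|^2\le-\frac{\underline\lambda_Q(1-\Omega_0)}{\overline\lambda_P}V
\end{equation}
along $\dot z=(F_\sigma+G_\sigma EH_\sigma)z$. Each switch multiplies $V$ by at most $c$. Assumption \ref{ass:adt} and the last inequality in \eqref{eq:explicit} give \eqref{eq:margin}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor}]
Parts (a) and (b) follow from Theorem \ref{thm:main} and Lemma \ref{lem:res}. In part (c), Lemma \ref{lem:res} gives $\rho(q)\le2\Delta/M$ when $M>2\Delta$, and $\rho_d(q)\le2\Delta/M$ when $M\ge4\Delta$. Lemma \ref{lem:lyap} provides this margin.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
In our notation, \cite[Lemma 3.5 and Theorem 3.6]{WY} take $\kappa'>0$ with $\Omega:=(1+\kappa')\Omega_0<1$ and require
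\[
\tau_a>\frac{T'\log c}{2\log(1/\Omega)},\qquad
T'>\frac{\overline\lambda_P}{\underline\lambda_Q}\cdot\frac{1+\kappa'}{\kappa'}\,(\Omega^{-2}-1).
\]
Since $\Omega^{-2}-1>2\log(1/\Omega)$ and $\kappa'/(1+\kappa')<1-\Omega_0$, these conditions imply the last inequality in \eqref{eq:explicit}. Our bound on $\tau_a$ is strictly smaller whenever $c>1$.
\end{remark}

\section{The proof of sharpness}

\subsection{The threshold}
\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}(a)]
Choose $\rho'\in(\rho,\rho(q))$. There is a confusable set $Y$ such that the closed balls with centers $y\in Y$ and radii $\rho'|y|$ have no common point. In particular, $0\notin Y$. By compactness, finitely many of these balls, with centers $y_i$, already have no common point. Hence the convex function
\[
v\mapsto\max_i\frac{|v-y_i|}{|y_i|}
\]
has a minimum $\rho_*>\rho'$, attained at some $v_*$. Keep only the indices that attain the maximum at $v_*$, and put $f_i:=(v_*-y_i)/(|v_*-y_i|\,|y_i|)$. Optimality gives weights $\pi_i\ge0$ with $\sum_i\pi_i=1$ and $\sum_i\pi_if_i=0$. Since $f_i^\top(v_*-y_i)=\rho_*$, we obtain
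\begin{equation}\label{eq:avg}
\sum_i\pi_if_i^\top(v-y_is)=\rho_*s\qquad(v\in\mathbb R^{\sf p},\ s\in\mathbb R).
\end{equation}
Increase $\tau$ if necessary, and then choose $\vartheta\in(0,1-\rho/\rho')$ small, so that
\[
\Gamma:=\frac{\rho_*}{\rho'}\cdot\frac{e^{-\vartheta\tau}-e^{-\tau}}{1-\vartheta}>1 .
\]

For each $i$, take two identical modes with
\[
\dot x_1=-\vartheta x_1,\qquad\dot x_2=-x_2+\frac{f_i^\top(u-y_ix_1)}{\rho'},\qquad y=y_ix_1+w .
\]
The controller is $u=v$, and every switch maps $(x_1,x_2)$ to $(x_2,0)$. The two copies allow a switch that keeps the index $i$.

If $|v-y_ix_1|\le\rho|y_ix_1|$, then the forcing term in the equation for $x_2$ is at most $(1-\vartheta)|x_1|$ in absolute value. Consequently $e^{\vartheta t}\max\{|x_1|,|x_2|\}$ does not increase, either between switches or at switches. So the loop has margin $\rho$ on the class of all switching signals.

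Now fix a zoom rule and a decoder. Start at $(1,0)$ and switch at the multiples of $\tau$. Suppose that $x(k\tau)=(s,0)$ with $s>0$. On $[k\tau,(k+1)\tau)$, we have $x_1(t)=se^{-\vartheta(t-k\tau)}$ in every mode. At each sampling time $jh$ in this interval, in order, choose a symbol in
\[
\bigcap_i\bar q\bigl(y_ix_1(jh)/\mu_j\bigr).
\]
This set is nonempty because $Y$ is confusable. Whichever $i$ is active, the chosen symbols are produced by a suitable, arbitrarily small noise. Hence they determine the same $v$ on this interval for every $i$.

By \eqref{eq:avg}, the average of $x_2((k+1)\tau^-)$ over $i$, with weights $\pi_i$, equals $\Gamma s$. Select an index for which this value is at least $\Gamma s$, together with its noise. By induction, $x_1(k\tau)\ge\Gamma^k$ for all $k$.
\end{IEEEproof}

\begin{remark}
Positive resolutions do occur. In the plane, let $q$ vanish on the unit disk and, outside it, report which of $m\ge3$ equal sectors contains $y$. The confusable sets other than $\{0\}$ are the nonempty subsets of the closed arcs that the sectors cut from circles about the origin. Thus $\rho(q)=\sin(\pi/m)$.
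\end{remark}

\subsection{The gains}
The following counting argument quantifies the obstruction found in \cite{Martins,Colonius}.

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}(b)]
Let $\phi$ be a complex left eigenvector of $A_p$, written as a unit row vector, for an eigenvalue with real part $\omega$. Take a real unit vector $\bar x$ with $\phi\bar x\ne0$. Fix $j\ge1$, and put $m:=(\#\mathcal Q)^j$.

Consider the solutions $x^i$ with $x^i(0)=2^{-i}\bar x$, $\xi(0)=0$, and $W\equiv0$, for $i=0,\dots,m$. Two of them, with indices $i<i'$, produce the same first $j$ symbols. They therefore have the same input on $[0,jh)$, and \eqref{eq:ISS} gives
\[
e^{\omega jh}2^{-i-1}|\phi\bar x|\le|x^i(jh)-x^{i'}(jh)|\le2C\,2^{-i}(1+m)^\delta .
\]
Cancel $2^{-i}$, take logarithms, divide by $j$, and let $j\to\infty$. This yields $\omega h\le\delta\log\#\mathcal Q$.

If the estimate is assumed only for $z(0)=0$, take $w=0$ and $d(t)=2^{-i}e^{A_pt}\bar x$ on $[0,1]$, with $d=0$ afterwards. For $jh\ge1$, the lower bound above is unchanged. The upper bound changes only by a constant factor, because $W(jh)$ is a fixed multiple of $2^{-i}$.
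\end{IEEEproof}

\section{Example}
Consider the two modes
\begin{align*}
A_1&=\diag(1,-1),&B_1&=[1\ \ 0]^\top,&C_1&=[1\ \ 0],\\
A_2&=\diag(-1,1),&B_2&=[0\ \ 1]^\top,&C_2&=[0\ \ 1],
\end{align*}
with arbitrary orthogonal jump matrices. Use the controller \eqref{eq:obs} with $K_p=-2C_p$ and $L_p=-2B_p$. Let $q$ have three levels: $q(y)=0$ for $|y|\le1/2$, and $q(y)=y/|y|$ otherwise.

Here $A_p+B_pK_p=A_p+L_pC_p=-I$. Without quantization and disturbances, every switching signal gives
\begin{align*}
|x(t)-\xi(t)|&=e^{-(t-s)}|x(s)-\xi(s)|,\\
|x(t)|&\le e^{-(t-s)}\bigl(|x(s)|+2(t-s)|x(s)-\xi(s)|\bigr).
\end{align*}
So the loop has margin $0$ with every rate below $1$. By Corollary \ref{cor}, for any $\tau_a>0$, any $\lambda\in(0,1)$, and all sufficiently small $h$, both links achieve \eqref{eq:ISS}. Theorem \ref{thm:sharp}(b) shows that no decoded link achieves an exponent $\delta<h/\log3$ when constant signals are admissible.

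For the decoded link, Lemma \ref{lem:test} can be made explicit. Take $\nu_i=2i/n$ and $v(\mathbf b)=(b_1+\dots+b_n)/n$. Monotonicity of $q$ gives $|v(\mathbf b)-\bar y|\le1/n+\eta$, so it suffices to have $1/n+2\eta<\varepsilon$.

The theorem of \cite{WY} does not apply, for two separate reasons. First, neither mode is observable. Second, its range condition fails for every choice of $Q_p$. Indeed, with $v=ky$ in mode 1, the pair $(x_1,\xi_1)$ has the system matrix
\[
\begin{bmatrix}1&-2\\2k&-3\end{bmatrix},
\]
which is singular at $k=3/4$. By \eqref{eq:Vdot}, $\Omega_0<1$ would therefore force $2\Delta/M<1/4$, that is, $M>8\Delta$. But this quantizer satisfies \eqref{eq:MD} only if $\Delta\ge1/2$ and $M<1+\Delta\le3\Delta$.

\section{Concluding remarks}
Under a positive average dwell time and fast sampling, the resolution $\rho(q)$ is the smallest margin that guarantees ISS for all loops over a decoded link without mode information. It vanishes for componentwise monotone quantizers with a bounded dead zone. Such quantizers therefore preserve uniform exponential stability up to an arbitrarily small loss of rate and a logarithmic factor in the gains.

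Our constants $h_0$ and $c_*$ are conservative, and for a general quantizer the number $n$ in Lemma \ref{lem:test} comes from a compactness argument. We have not determined the best constant $c_*$, the exact threshold for the direct link, or the threshold when the zoom rule and the decoder may use the mode.

\end{document}
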